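# Federated Gaussian Process Regression: Exact Statistical Error, Linear Speedup and Length Parameter Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the statistical error of `FGPR`, the federated Gaussian process ($\mathcal{GP}$) algorithm of Yue and Al Kontar. With $K$ independent, equally weighted devices and any batch size $M\ge2$, its long-run mean squared error has exact order $1/(Ks)$, where $s$ is the effective dimension of one mini-batch. Under exponential eigendecay this replaces the known bound $(\log M)^{\epsilon-1/2}$ by $1/(K\log M)$. Under polynomial eigendecay it supplies the missing guarantee for the signal variance. The noise variance reaches the full-sample minimax rate with batches much smaller than the local datasets. For Matérn kernels and batches above a constant size, `FGPR` also recovers the length parameter from any initialization. In dimensions one to three it does so at the minimax rate $1/K$, although no single device can estimate this parameter consistently.

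## 1 Introduction

Federated learning (FL) lets many devices fit one model while their data stay where they were collected. Its standard algorithm, `FedAvg` (McMahan et al., 2017), alternates local stochastic gradient descent (SGD) with averaging at a server. A device takes part because it expects the federation to estimate the model better than it could alone.

Yue and Al Kontar (2021) brought this scheme to $\mathcal{GP}$ regression under the name `FGPR`, building on the centralized analysis of Chen et al. (2022). Their main theorem assumes exponential eigendecay, bounded iterates and bounded stochastic gradients. After $T$ iterations, with $E$ local steps per round and batch size $M$, it bounds the squared error of the signal and noise variances by
$$O\big(E^2/T+(\log M)^{\epsilon-1/2}\big)$$
with probability at least $1-CT\exp\{-c(\log M)^{2\epsilon}\}$. To our knowledge, this remains the best available guarantee. It does not improve with the number of devices, and it is vacuous for small batches or long runs. The same paper leaves open the signal variance of Matérn kernels and the length parameter.

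The difficulty is correlation. Mini-batch gradients are biased for the full gradient, all batches on a device share one latent function, and the iterates depend on data that are reused. Earlier proofs bound the gradient error of each batch separately, so they cannot see cancellation between batches or between devices. We average first and bound afterwards, and we show that the resulting rate is exact.

### 1.1 Summary of Contributions & Findings

The table compares squared errors for $K$ independent, equally weighted and always active devices with $N$ observations in total. Here $s=\log M$ under exponential eigendecay, and $s=M^{1/(2b)}$ under eigendecay $j^{-2b}$.

| Error term | Yue and Al Kontar | This paper |
|---|---|---|
| Both variances, exponential decay | $(\log M)^{\epsilon-1/2}$ | $1/(K\log M)$, exact |
| Both variances, polynomial decay | open | $1/(KM^{1/(2b)})$, exact |
| Noise variance | $M^{\epsilon-1/2}$ at best | $1/N+s/(KM^2)$ |
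| Matérn length parameter, $d\le3$ | open | $1/K$, minimax |
| Optimization, known length | $E^2/T$ | $E^2/T^2$ |

- **Convergence with linear speedup.** Theorem 1 covers full and partial participation, and needs neither bounded gradients nor large batches.
- **Sharpness.** Theorem 2 gives a matching lower bound for the iterates themselves, along with minimax lower bounds.
- **Length parameter.** Theorem 3 proves global convergence of all three Matérn parameters, for every smoothness and dimension.
- **Heterogeneity.** When devices have different parameters but a common input distribution, Theorem 4 shows that `FGPR` estimates the weighted mean of those parameters.

Sec. 2 describes the algorithm and Sec. 3 states the results. Sec. 4 reviews related work and Sec. 5 concludes. All proofs are in the Appendix.

## 2 The `FGPR` Algorithm

### 2.1 Background

Let $\mathrm k$ be a kernel, $\theta_1$ the signal variance and $\theta_2$ the noise variance. A mini-batch $\xi$ with inputs $X=(x_1,\dots,x_M)$ and outputs $y$ has Gram matrix $G=(\mathrm k(x_i,x_j))$ and model covariance
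$$\Sigma=\Sigma(\theta)=\theta_1G+\theta_2I. \tag{1}$$
The gradient of its negative log-likelihood has components
$$g_i(\theta;\xi)=\tfrac12\big[\operatorname{tr}(\Sigma^{-1}\partial_i\Sigma)-y^\top\Sigma^{-1}(\partial_i\Sigma)\Sigma^{-1}y\big]. \tag{2}$$

### 2.2 The `FGPR` Framework

Device $k\in[K]$ has $N_k$ observations, batch size $2\le M_k\le N_k$ and weight $p_k>0$. We let $\sum_kp_k=1$ and $N=\sum_kN_k$. As in the earlier analyses, the gradient is rescaled coordinatewise:
$$u_k=S_k^{-1}g,\qquad S_k=\operatorname{diag}(s_k,M_k).$$
Let $\Pi$ be the projection onto the parameter box $\Theta$, and let $\gamma_r=\beta/(r+1)$.

**Algorithm 1.** Start from any $\theta^{(0)}\in\Theta$. For $r=0,\dots,R-1$:

1. In the *synchronous* scheme, activate all devices with weights $p_k$. In the *asynchronous* scheme, draw $n$ devices independently from $(p_k)$, each draw with weight $1/n$.
2. Each activation sets $\vartheta_0=\theta^{(r)}$ and runs $\vartheta_{e+1}=\vartheta_e-(\gamma_r/E)\,u_k(\Pi\vartheta_e;\xi_e)$ for $0\le e<E$. Every $\xi_e$ is a fresh uniform $M_k$-subset of the local data.
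3. The server sets $\theta^{(r+1)}$ to the projection of the weighted average of the $\vartheta_E$.

We write $T=RE$, and we set $n=\infty$ in the synchronous scheme.

**Remark 1.** This is `FGPR` with an $O(1/t)$ learning rate held constant within each round. The projections replace the earlier assumption that the iterates stay in $\Theta$. They are inactive whenever that assumption holds.

### 2.3 Why Do More Devices Help?

A mini-batch is itself a correctly specified $\mathcal{GP}$ sample. Its gradient therefore has mean zero at the true parameter, however small the batch. Given the data, the algorithm follows the average gradient over all batches and devices. Averaging over batches reduces the effect of observation noise, but it leaves the randomness of the latent function. Averaging over devices reduces both.

## 3 Theoretical Results

### 3.1 Assumptions

**Assumption 1.** $\Theta$ is a box with sides $[\theta_{\min},\theta_{\max}]$, where $0<\theta_{\min}<\theta_{\max}$. The devices are independent. Device $k$ has i.i.d. inputs from $\mu_k$ and outputs $f_k(x)+\varepsilon$. Here $f_k$ is a centered $\mathcal{GP}$, the noises are i.i.d. centered Gaussian, and inputs, $f_k$ and noises are independent. The outputs have covariance $\Sigma(\theta_k^*)$ with $\theta_k^*\in\Theta$.

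**Assumption 2.** The kernel satisfies $\mathrm k(x,x)\le1$. On the support of $\mu_k$ it has a Mercer expansion $\sum_j\lambda_{kj}\phi_{kj}(x)\phi_{kj}(x')$, with $\phi_{kj}$ orthonormal in $L^2(\mu_k)$. Define the effective dimensions
$$\mathcal N_k(M)=\sum_j\min(1,M\lambda_{kj}),\qquad \mathcal N_k'(M)=\sum_j\min(1,M\lambda_{kj})^2 .$$
For some $\kappa\ge1$ and all $k$, we have $1+\mathcal N_k(M_k)\le\kappa s_k$ and $s_k\le\kappa\,\mathcal N_k'(M_k)$.

**Assumption 3.** The ratios $\rho_k=s_k/M_k$ are either all equal, or all at most the constant $\rho_0$ of Lemma 4.

We put $\bar\rho=\max_k\rho_k$. Since $\sum_j\lambda_{kj}\le1$, we have $\bar\rho\le\kappa$.

**Remark 2.** For fixed batch sizes, every Mercer kernel with $\mathrm k(x,x)\le1$ and a nonzero spectrum satisfies Assumption 2 for some $\kappa$. A single $\kappa$ works for all batch sizes in two standard cases.

- If $ce^{-bj^{1/d}}\le\lambda_{kj}\le Ce^{-b'j^{1/d}}$, take $s_k=(\log M_k)^d$. This covers RBF kernels with Gaussian inputs, and $d=1$ is the earlier exponential assumption.
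- If $\lambda_{kj}\asymp j^{-2b}$ with $b>1/2$, take $s_k=M_k^{1/(2b)}$. This covers all Matérn kernels. The earlier results require $b>(\sqrt{21}+3)/4$.

In both cases Assumption 3 holds if the batch sizes are equal or all large.

The constants $c,C,\beta_0,\rho_0$ and those in $\lesssim,\asymp$ depend only on $\kappa$ and $\Theta$. In bounds on the iterates they also depend on $\beta$. They never depend on $K,M_k,N_k,p_k,n,E$ or $R$. Finally, set
$$q_k=p_k^2+\frac{p_k}{nR}.$$

### 3.2 Homogeneous Setting

In this subsection $\theta_k^*=\theta^*$ for all $k$.

**Theorem 1** (General kernels, synchronous or asynchronous update). *Under Assumptions 1–3, for $\beta\ge\beta_0$ and all $E,R\ge1$,*
$$\mathbb E|\theta^{(R)}-\theta^*|^2\lesssim\sum_k\frac{q_k}{s_k}+\frac{E^2}{T^2}, \tag{3}$$
$$\mathbb E(\theta_2^{(R)}-\theta_2^*)^2\lesssim\sum_kq_k\Big(\frac1{N_k}+\frac{\bar\rho^2}{s_k}\Big)+\frac1{nT}\sum_k\frac{p_k}{M_k}+\frac{E^2}{T^2}. \tag{4}$$
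*If the devices are arbitrarily dependent, both bounds hold with $p_k^2$ replaced by $p_k$.*

**Remark 3.** With equal weights, (3) tends to zero as $K,R\to\infty$, even if each device holds two points. If all devices observe the same latent function, the statistical error under exponential eigendecay is still $O(1/\log M)$, which is below the square of the earlier rate. Markov's inequality gives bounds in probability whose confidence level does not deteriorate with $T$. We do not prove exponential tails.

The next theorem shows that the statistical term in (3) is exact.

**Theorem 2** (Lower bounds). *Suppose Assumptions 1–3 hold.*

*(a) If $\theta^*$ is at distance $\delta>0$ from the boundary of $\Theta$ and $\beta\ge\beta_0$, then*
$$\limsup_{R\to\infty}\mathbb E|\theta^{(R)}-\theta^*|^2\asymp\sum_k\frac{p_k^2}{s_k},$$
*where the lower constant also depends on $\delta$.*

*(b) Every estimator $\hat\theta$ based on the pooled data satisfies*
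$$\sup_{\theta^*\in\Theta}\mathbb E(\hat\theta_1-\theta_1^*)^2\gtrsim\frac1{1+\sum_k\mathcal N_k(N_k)},\qquad \sup_{\theta^*\in\Theta}\mathbb E(\hat\theta_2-\theta_2^*)^2\gtrsim\frac1N .$$

**Remark 4.** Consider synchronous updates with equal weights and sample sizes. Under exponential eigendecay, $M\asymp\sqrt{N_k\log N_k}$ and $R\ge\sqrt N$ make `FGPR` minimax optimal for both variances. Under polynomial eigendecay, part (a) shows that subsampling costs a factor $(N_k/M)^{1/(2b)}$, which further iterations cannot remove.

We now let the length parameter $\ell$ be unknown. Fix a smoothness $\nu>0$ and a dimension $d$, put $\tau=\nu+d/2$, and define
$$\mathrm k_{t,a}(x,x')=c_0\int_{\mathbb R^d}e^{i\omega\cdot(x-x')}(a+|\omega|^2)^{-\tau-t}\,d\omega,\qquad t=0,1,\dots,$$
where $c_0$ makes $\mathrm k_{0,1}(x,x)=1$. Let $G_{t,a}$ be the Gram matrix of $\mathrm k_{t,a}$.

The Matérn covariance with variance $\sigma_f^2$ and length $\ell$ is $\theta_1\mathrm k_{0,a}$, where $a=2\nu/\ell^2$ and $\theta_1=\sigma_f^2a^\nu$. We take $\theta_3=\theta_1a$ as the third coordinate, so that
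$$\Sigma(\theta)=\theta_1G_{0,\theta_3/\theta_1}+\theta_2I,\qquad \ell=\sqrt{2\nu\theta_1/\theta_3}. \tag{5}$$
All devices use batch size $M$ and the scaling $S=\operatorname{diag}(s,M,s')$, where
$$s=s(M)=\lceil M^{d/(2\tau)}\rceil,\qquad s'=s'(M)=\sum_{j\le s}j^{-4/d}\asymp\begin{cases}1,&d\le3,\\ \log M,&d=4,\\ M^{(d-4)/(2\tau)},&d\ge5.\end{cases}$$
In this model the constants may also depend on $\nu$ and $d$.

**Theorem 3** (Matérn kernels, unknown length parameter). *Suppose Assumption 1 holds for model (5), and each $\mu_k$ has a density on $[0,1]^d$ with values in $[1/\kappa,\kappa]$. There are constants $M_0,\beta_0$ such that, for $M\ge M_0$, $\beta\ge\beta_0$ and every $\theta^{(0)}\in\Theta$,*
$$\mathbb E\big[s(\theta_1^{(R)}-\theta_1^*)^2+M(\theta_2^{(R)}-\theta_2^*)^2+s'(\ell^{(R)}-\ell^*)^2\big]\lesssim\sum_kq_k+\frac{M^2}{R^2}.$$
*Every estimator based on the pooled data satisfies $\sup_{\theta^*\in\Theta}\mathbb E(\hat\ell-\ell^*)^2\gtrsim1/\sum_ks'(N_k)$.*

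**Remark 5.** For $d\le3$, one device cannot estimate $\ell$ consistently from any amount of data (Zhang, 2004; Tang et al., 2021). With equal weights and synchronous updates, `FGPR` attains the minimax error $1/K$ using a constant batch size and $O(\sqrt K)$ rounds.

### 3.3 Heterogeneous Setting

For devices with different parameters, the earlier theory bounds only a gradient norm. We identify the parameter being estimated.

**Theorem 4** (General kernels). *In model (1), suppose Assumptions 1–2 hold and $\mu_k,M_k,s_k$ do not depend on $k$. Put $\theta^*=\sum_kp_k\theta_k^*$. For $\beta\ge\beta_0$, the bounds (3) and (4) hold after adding $(nR)^{-1}\sum_kp_k|\theta_k^*-\theta^*|^2$ to their right sides.*

**Remark 6.** The added term vanishes under synchronous updates, so this kind of heterogeneity then leaves the bounds unchanged.

## 4 Related Work

The closest works are Yue and Al Kontar (2021) and Chen et al. (2022). From them we take the algorithm, the coordinatewise scaling, and the observation that the mean gradient in model (1) is a matrix times $\theta-\theta^*$. Shoham and Avron (2025) avoid mini-batch bias with different algorithms for finite-dimensional kernels. Linear speedup for `FedAvg` with unbiased gradients is well understood (Stich, 2019; Yang et al., 2021), but it concerns optimization error. Our recursion lemma is a standard argument of that kind. Averaging unprojected local iterates follows Yuan et al. (2021).

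The average of all mini-batch likelihoods is a composite likelihood (Lindsay, 1988). Zeng et al. (2024) analyze SGD for Cox models from this viewpoint, with independent observations. Bachoc et al. (2019) show that pairwise likelihood can be inconsistent for a single $\mathcal{GP}$, which anticipates Theorem 2(a) qualitatively. Effective dimensions come from kernel regression (Caponnetto and De Vito, 2007).

Estimation from all observations of one realization is studied by Zhang (2004), Anderes (2010) and Tang et al. (2021) for Matérn kernels. Qaqish et al. (2026) prove minimax rates for the exact maximum likelihood estimator with the RBF kernel, and arXiv:2612.19977 develops a general efficiency theory. The single-realization information orders, including the transition at $d=4$, belong to this literature, and our minimax bounds use the usual two-point argument. Our contribution is the error of the federated mini-batch iterates.

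## 5 Conclusion

The long-run error of `FGPR` is the reciprocal of the number of devices times the effective dimension of a batch. Federation also makes the Matérn length parameter learnable in low dimension. We do not claim that the $\bar\rho^2$ term in (4) or the factor $M^2$ in Theorem 3 is sharp. Theorem 3 does not cover batches below $M_0$, unknown smoothness, or the RBF length parameter.

# Appendix

## A Important Lemmas

We drop the index $k$ when only one device is involved. Unconditionally, a batch consists of $M$ i.i.d. inputs with $y\mid X\sim N(0,\Sigma^*)$, where $\Sigma^*=\Sigma(\theta_k^*)$. For symmetric $A,B$, put
$$\tilde A=\Sigma^{-1/2}A\Sigma^{-1/2},\quad \langle A,B\rangle_\Sigma=\operatorname{tr}(\tilde A\tilde B),\quad \|A\|_\Sigma=\|\tilde A\|_F,$$
$$[A,B]=\mathbb E\langle A,B\rangle_\Sigma,\qquad [A]=[A,A]^{1/2}.$$
The nuclear norm is $\|\cdot\|_*$, and $\|v\|_W^2=v^\top Wv$. For matrices, $\lesssim$ and $\asymp$ refer to the positive semidefinite order. Let $\Sigma_0=G+I$, with $G=G_{0,1}$ in model (5). In both models $\Sigma(\theta)\asymp\Sigma_0$, and (2) gives
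$$\mathbb Eg_i(\theta;\xi)=\tfrac12[\partial_i\Sigma,\Sigma-\Sigma^*]. \tag{6}$$

We use three elementary facts.

**(F1)** For symmetric $A$, $\operatorname{tr}(PAPA)$ is increasing in $P\succeq0$. Hence $\|A\|_\Sigma\asymp\|A\|_{\Sigma_0}$.

**(F2)** On positive semidefinite matrices, $\langle\cdot,\cdot\rangle_\Sigma$ is nonnegative and increasing in each argument. If $-B\preceq A\preceq B$, then the operator, Frobenius and nuclear norms of $\tilde A$ are at most those of $\tilde B$.

**(F3)** For a smooth random function $F$ on $\Theta$ and $p\ge1$,
$$\big\|\sup_\Theta|F|\big\|_{L^p}\lesssim\max_{\alpha\in\{0,1\}^{\dim\Theta}}\sup_\theta\|\partial^\alpha F(\theta)\|_{L^p}.$$
This follows by applying $\sup_J|F|\le|J|^{-1}\int_J|F|+\int_J|F'|$ in each coordinate, and then Minkowski's inequality.

**Lemma 1.** *(a) Let $P=G\Sigma_0^{-1}$. Then $\mathbb E\operatorname{tr}P\le\mathcal N(M)$, $\|\operatorname{tr}P\|_{L^4}\lesssim1+\mathcal N(M)$, and $M/4\le\|I\|_{\Sigma_0}^2\le M$.*

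*(b) Let $A=(\psi(x_i,x_l))$ for a bounded symmetric function $\psi$, and let $\eta_j=\iint\psi(x,x')\phi_j(x)\phi_j(x')\,d\mu\,d\mu$. For $M\ge2$ and every real $z$,*
$$\mathbb E\|A+zI\|_{\Sigma_0}^2\ge\sum_j\Big(\frac{M\eta_j}{M\lambda_j+6}\Big)^2.$$

**Lemma 2.** *Fix $m$. For $j\le m$, let $A_j=(\psi_j(x_i,x_l))+c_jI$, with deterministic symmetric $\psi_j$, constants $c_j$, and $\|\tilde A_j\|_{\rm op}\lesssim1$. Put $Q=\tilde A_1\cdots\tilde A_m$. Let $Y$ be either $\operatorname{tr}Q$ or $y^\top\Sigma^{-1/2}Q\Sigma^{-1/2}y$. Then, for each $j$,*
$$\operatorname{Var}Y\lesssim[A_j]^2,\qquad \mathbb EY^4\lesssim\mathbb E\|\tilde A_j\|_*^4.$$
*Moreover, deleting an input never increases $\|A_j\|_\Sigma$.*

Let $\mathcal D$ be the $\sigma$-field generated by all inputs, latent functions and noises.

**Lemma 3.** *In model (1), under Assumptions 1–2, uniformly in $\theta\in\Theta$ and $|\alpha|\le4$,*
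$$\operatorname{Var}\partial^\alpha g_i\lesssim S_{ii},\qquad\|\partial^\alpha g_i\|_{L^4}\lesssim S_{ii},\qquad\operatorname{Var}\mathbb E[\partial^\alpha g_2\mid\mathcal D]\lesssim M_k^2/N_k+s_k.$$

**Lemma 4.** *In model (1), under Assumptions 1–2, $\mathbb Eg(\theta;\xi)=H_k(\theta)(\theta-\theta_k^*)$, where $H_k\asymp S_k$ and $0\le(H_k)_{12}\lesssim s_k$. There is $\rho_0>0$ such that, under Assumption 3, a single diagonal matrix $W\asymp I$ satisfies*
$$v^\top WS_k^{-1}H_k(\theta)v\gtrsim\|v\|_W^2\quad\text{for all }k,\theta,v.$$

The next two lemmas are in the setting of Theorem 3. Write $G_t=G_{t,1}$ and $\sigma_t=\sum_{j\le s}j^{-2t/d}$, so that $\sigma_0=s$ and $\sigma_2=s'$.

**Lemma 5.** *For $M\ge2$, $t,t'\in\{0,1,2\}$ and all inputs in $[0,1]^d$,*
$$\langle G_t,G_{t'}\rangle_\Sigma\lesssim\sigma_{t+t'},\qquad\langle G_t,I\rangle_\Sigma\lesssim\sigma_t.$$
*Moreover, $[G_0]^2\gtrsim s$ and $[G_1]^2\gtrsim s'$.*

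**Lemma 6.** *Uniformly in $\theta\in\Theta$ and $|\alpha|\le4$, we have $\operatorname{Var}\partial^\alpha g_i\lesssim S_{ii}$ and $\|\partial^\alpha g_i\|_{L^4}\lesssim\sqrt{MS_{ii}}$. For $M\ge M_0$ and $v=\theta-\theta^*$,*
$$v^\top\mathbb Eg(\theta;\xi)\gtrsim\|v\|_S^2,\qquad\|S^{-1}\mathbb Eg(\theta;\xi)\|_S\lesssim\|v\|_S.$$

**Lemma 7.** *Let $\theta^{(r+1)}=\Pi(\theta^{(r)}-\gamma_r(J_r+B_r+\zeta_r))$ be adapted to $(\mathcal F_r)$, with $\mathbb E[\zeta_r\mid\mathcal F_r]=0$. Let $W\succeq0$ be diagonal, $v_r=\theta^{(r)}-\theta^*$ and $e_r=\mathbb E\|v_r\|_W^2$. Put*
$$\bar A_r=A_0+\frac{A_1}{r+1}+\frac{A_2}{(r+1)^2},$$
*where $A_0,A_1\ge0$ and $A_2$ is at least the squared $W$-diameter of $\Theta$. Suppose that, for some $m,L>0$,*
$$v_r^\top WJ_r\ge m\|v_r\|_W^2,\qquad\|J_r\|_W\le L\|v_r\|_W,$$
$$\mathbb E\|B_r\|_W^2+\frac{\mathbb E\|\zeta_r\|_W^2}{r+1}\le\bar A_r+\frac{L^2e_r}{r+1}.$$
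*If $\beta\ge3/m$, then $e_r\le C(m,L,\beta)\bar A_r$ for all $r$.*

## B Proof of Theorems

### B.1 Detailed Notations

Let $\mathcal F_r$ be generated by $\mathcal D$ and the rounds before $r$, and let $v_r=\theta^{(r)}-\theta^*$. Define
$$U_k(\theta)=\mathbb E[u_k(\theta;\xi)\mid\mathcal D],\quad h_k=\mathbb EU_k,\quad U=\sum_kp_kU_k,\quad h=\sum_kp_kh_k.$$
One round has the form $\theta^{(r+1)}=\Pi(\theta^{(r)}-\gamma_r\Delta_r)$, where $\Delta_r$ is the weighted average of $u_k(\Pi\vartheta_e;\xi_e)$ over activations and steps. Let $\Delta_r^0$ be the same average with $\Pi\vartheta_e$ replaced by $\theta^{(r)}$. Then
$$\Delta_r=U(\theta^{(r)})+\zeta_r+b_r,\qquad \zeta_r=\Delta_r^0-U(\theta^{(r)}),\qquad b_r=\Delta_r-\Delta_r^0,$$
and $\mathbb E[\zeta_r\mid\mathcal F_r]=0$. We bound the three sources of error through suprema over $\Theta$, which accounts for the dependence of the iterates on the data.

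*Data error.* Let $V_{ki}$ and $V'_{ki}$ be the suprema of $\operatorname{Var}\partial^\alpha U_{k,i}$ and $\operatorname{Var}\partial^\alpha u_{k,i}$ over $\theta$ and $|\alpha|\le4$. Then $V_{ki}\le V'_{ki}$. By (F3) and independence of the devices,
$$\mathbb E\sup_\Theta(U_i-h_i)^2\lesssim\sum_kp_k^2V_{ki}. \tag{7}$$
Without independence, Jensen's inequality gives (7) with $p_k$ in place of $p_k^2$. The upper bounds use independence of the devices nowhere else.

*Sampling error.* Given $\mathcal F_r$, the variance of $u_{k,i}(\theta^{(r)};\xi)$ is at most $\mathbb E[\sup_\Theta(u_{k,i}-h_{k,i})^2\mid\mathcal D]$. By (F3), this has mean $O(V'_{ki})$. The batches and device draws are conditionally independent, so
$$\mathbb E\zeta_{r,i}^2\lesssim\begin{cases}\sum_kp_k^2V'_{ki},&\text{synchronous},\\[2pt] \frac1n\sum_kp_k\big\{V'_{ki}/E+V_{ki}+\mathbb E(h_{k,i}-h_i)^2(\theta^{(r)})\big\},&\text{asynchronous}.\end{cases} \tag{8}$$
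In the second line, the conditional variance of one activation is bounded by its second moment about $h_i(\theta^{(r)})$.

*Local drift.* For diagonal $W\succeq I$, let $\Lambda_k(\xi)=\sup_\Theta\max_{|\alpha|\le1}\|\partial^\alpha u_k\|_W$. Let $\bar\Lambda$ be its average over the $E$ batches of one activation. Then $|\Pi\vartheta_e-\theta^{(r)}|\le\gamma_r\bar\Lambda$, so this activation's term in $b_r$ has $W$-norm $O(\gamma_r\bar\Lambda^2)$. Jensen's inequality gives
$$\mathbb E\|b_r\|_W^2\lesssim\gamma_r^2\max_k\mathbb E\Lambda_k^4. \tag{9}$$

### B.2 Proof of Theorem 1

Lemma 3 gives
$$V'_{k1}\lesssim\frac1{s_k},\qquad V'_{k2}\lesssim\frac1{M_k}\lesssim\frac1{s_k},\qquad V_{k2}\lesssim\frac1{N_k}+\frac{\bar\rho^2}{s_k}.$$
With (F3), it also gives $\mathbb E\Lambda_k^4\lesssim1$ for $W=I$. Hence $\mathbb E|b_r|^2\lesssim(r+1)^{-2}$. By Lemma 4, with $v=\theta-\theta^*$,
$$|h_k(\theta)|\lesssim|v|,\qquad h_{k,2}(\theta)=c_k(\theta)v_2+O(\bar\rho|v_1|),\qquad c_k(\theta)\asymp1. \tag{10}$$

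Apply Lemma 7 with the matrix $W$ of Lemma 4, $J_r=h(\theta^{(r)})$ and $B_r=(U-h)(\theta^{(r)})+b_r$. By (7)–(10), its conditions hold with
$$A_0=C\sum_k\frac{p_k^2}{s_k},\qquad A_1=\frac Cn\sum_k\frac{p_k}{s_k},\qquad A_2=C.$$
Thus $\mathbb E|v_r|^2\lesssim\bar A_r$ for all $r$. Since $1/R=E/T$, this proves (3).

For (4), apply Lemma 7 again, with $W=\operatorname{diag}(0,1)$ and $J_r=(0,\sum_kp_kc_k(\theta^{(r)})v_{r,2})$. Put $B_r=\Delta_r-\zeta_r-J_r$. Then
$$\mathbb EB_{r,2}^2\lesssim\sum_kp_k^2V_{k2}+\bar\rho^2\,\mathbb E|v_r|^2+(r+1)^{-2}.$$
In the asynchronous case, (8) and (10) give
$$\mathbb E\zeta_{r,2}^2\lesssim\frac1n\sum_kp_k\Big(\frac1{EM_k}+V_{k2}\Big)+\bar\rho^2\,\mathbb E|v_r|^2+\mathbb Ev_{r,2}^2.$$
In the synchronous case, $\mathbb E\zeta_{r,2}^2\lesssim V:=\sum_kp_k^2/M_k$. Here $V/(r+1)\le V^2+(r+1)^{-2}$. By Cauchy–Schwarz and $s_k\ge1/\kappa$,
$$V^2\le\sum_k\frac{p_k^2}{M_k^2}\lesssim\bar\rho^2\sum_k\frac{p_k^2}{s_k}.$$
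Inserting the bound on $\mathbb E|v_r|^2$, the conditions of Lemma 7 hold in both cases with $A_2=C$ and
$$A_0=C\sum_kp_k^2\Big(\frac1{N_k}+\frac{\bar\rho^2}{s_k}\Big),\qquad A_1=\frac Cn\sum_kp_k\Big(\frac1{EM_k}+\frac1{N_k}+\frac{\bar\rho^2}{s_k}\Big).$$
This proves (4). The claim for dependent devices follows from the comment after (7). ∎

### B.3 Proof of Theorem 2

The upper bound in (a) follows from (3). Parts I and II prove the lower bound.

**Part I: Reduction to the gradient at $\theta^*$.** Write $\theta^{(r+1)}=\theta^{(r)}-\gamma_r\Delta_r+\gamma_r\chi_r$. The projection term satisfies $|\chi_r|\le|\Delta_r|$, and it vanishes unless $|v_r|+\gamma_r|\Delta_r|\ge\delta$. Hence
$$|\chi_r|\le|\Delta_r|(|v_r|+\gamma_r|\Delta_r|)/\delta.$$
Let $e_r=\mathbb E|v_r|^2$. Since $\mathbb E\Lambda_k^4\lesssim1$, both $\Delta_r$ and the Lipschitz constant of $U$ have bounded second moments. Therefore
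$$\mathbb E|\chi_r|\lesssim(\sqrt{e_r}+\gamma_r)/\delta,\qquad\mathbb E|U(\theta^{(r)})-U(\theta^*)|\lesssim\sqrt{e_r}.$$
Summing the updates gives
$$\Big(\sum_{r<R}\gamma_r\Big)U(\theta^*)=\theta^{(0)}-\theta^{(R)}-\sum_{r<R}\gamma_r\big\{U(\theta^{(r)})-U(\theta^*)+\zeta_r+b_r-\chi_r\big\}.$$
Because $\sum\gamma_r^2<\infty$, the martingale $\sum\gamma_r\zeta_r$ is bounded in $L^2$ and $\sum\gamma_r\mathbb E|b_r|<\infty$. Dividing by $\sum_{r<R}\gamma_r\to\infty$ yields
$$\mathbb E|U(\theta^*)|\lesssim(1+1/\delta)\limsup_r\sqrt{e_r}. \tag{11}$$

**Part II: The contribution of the latent functions.** On one device, put $\Phi_j=\sqrt{\lambda_j}(\phi_j(x_i))_i$ and fix $J$. We may realize the data so that
$$y=\sqrt{\theta_1^*}\sum_{j\le J}z_j\Phi_j+y'.$$
Here $z$ is a standard Gaussian vector shared by all batches of the device and independent of $(X,y')$, and $\mathbb E[y'\mid X]=0$. Since $\mathbb Eg_1(\theta^*;\xi)=0$, (2) gives
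$$\mathbb E[g_1(\theta^*;\xi)\mid z]=-\tfrac12\theta_1^*(z^\top Qz-\operatorname{tr}Q),\qquad Q_{jl}=\mathbb E\,\Phi_j^\top\Sigma^{-1}G\Sigma^{-1}\Phi_l.$$
As $G\succeq\Phi_j\Phi_j^\top$, we have $Q_{jj}\gtrsim(\mathbb E\,\Phi_j^\top\Sigma_0^{-1}\Phi_j)^2$. By Cauchy–Schwarz,
$$\mathbb E\,\Phi_j^\top\Sigma_0^{-1}\Phi_j\ge\frac{(\mathbb E|\Phi_j|^2)^2}{\mathbb E\,\Phi_j^\top\Sigma_0\Phi_j}\ge\frac{(M\lambda_j)^2}{M^2\lambda_j^2+2M\lambda_j}\ge\frac{t_j}3,\qquad t_j=\min(1,M\lambda_j).$$
So the conditional mean has variance at least $c\sum_{j\le J}t_j^4$. Hölder's inequality and Assumption 2 give $\sum_jt_j^4\ge(\mathcal N')^3/\mathcal N^2\gtrsim s$.

Take $J$ large, and let $Y$ be the conditional expectation of the first coordinate of $U(\theta^*)$ given the vectors $z$ of all devices. By independence, $\mathbb EY^2\gtrsim\sum_kp_k^2/s_k$. As a centered Gaussian quadratic form, $Y$ satisfies $\mathbb EY^4\le15(\mathbb EY^2)^2$. Jensen's and Hölder's inequalities then give
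$$\mathbb E|U(\theta^*)|\ge\mathbb E|Y|\ge(\mathbb EY^2/15)^{1/2}.$$
Together with (11), this proves (a).

**Part III: Minimax bounds.** For $\theta,\theta'\in\Theta$, the eigenvalues of $\Sigma(\theta)^{-1}\Sigma(\theta')$ lie in a fixed compact subset of $(0,\infty)$. On that set, $x-1-\log x\lesssim(x-1)^2$. The Kullback–Leibler divergence between the pooled laws is therefore at most $C\sum_k[\Sigma(\theta')-\Sigma(\theta)]^2$, with the $k$th term computed on $N_k$ inputs.

Suppose only coordinate $i$ changes, by $\epsilon$. By Lemma 1(a), the divergence is at most $C\epsilon^2I_i$, where $I_1=1+\sum_k\mathcal N_k(N_k)$ and $I_2=N$. Choose $\epsilon=cI_i^{-1/2}$. Two hypotheses at distance $\epsilon$ with bounded divergence force a squared risk of order $\epsilon^2$ (Tsybakov, 2009, Theorem 2.2). This proves (b). ∎

### B.4 Proof of Theorem 3

Take $W=S\succeq I$. Lemma 6 and (F3) give $V'_{ki}\lesssim1/S_{ii}$ and $\mathbb E\Lambda_k^4\lesssim M^2$. Put $J_r=h(\theta^{(r)})$. By Lemma 6 and (7)–(9), Lemma 7 applies with
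$$A_0=C\sum_kp_k^2,\qquad A_1=C/n,\qquad A_2=CM^2.$$
Hence $\mathbb E\|v_R\|_S^2\lesssim\sum_kq_k+M^2/R^2$. The upper bound follows because $\ell$ is Lipschitz in $(\theta_1,\theta_3)$ on $\Theta$ and $s'\le s$.

For the lower bound, change only $\theta_3$, by $\epsilon>0$. Then $\ell$ changes by order $\epsilon$, and $\pm(\Sigma(\theta')-\Sigma(\theta))\lesssim\epsilon G_1$. By (F2) and Lemma 5, the divergence is at most $C\epsilon^2\sum_ks'(N_k)$. We conclude as in Part III above. ∎

### B.5 Proof of Theorem 4

By (6), $H_k(\theta)$ does not depend on $\theta_k^*$, so here it equals a common matrix $H(\theta)$. Therefore
$$h(\theta)=S^{-1}H(\theta)(\theta-\theta^*),\qquad|h_k(\theta)-h(\theta)|\lesssim|\theta_k^*-\theta^*|.$$
Thus (10) holds for $h$. Lemma 3 holds on each device with its own $\theta_k^*$. The only change in Sec. B.2 is the last term of (8), which adds $Cn^{-1}\sum_kp_k|\theta_k^*-\theta^*|^2$ to $A_1$ in both applications of Lemma 7. ∎

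## C Proof of Lemmas

### C.1 Proof of Lemma 1

(a) Let $J=\#\{j:M\lambda_j>1\}$, and split $G=G'+G''$ after the $J$ largest Mercer terms. The matrix $\Sigma_0^{-1/2}G'\Sigma_0^{-1/2}$ has rank at most $J$ and norm at most one. Hence $\operatorname{tr}P\le J+\operatorname{tr}G''$. The last trace is a sum of independent $[0,1]$ variables with total mean $\mathcal N(M)-J$, which gives both moment bounds. Finally, Jensen's inequality gives
$$M\ge\operatorname{tr}\Sigma_0^{-2}\ge M(1+\operatorname{tr}G/M)^{-2}\ge M/4.$$

(b) Choose two disjoint index sets of size $m=\lfloor M/2\rfloor\ge M/3$. Let $a_j,a_j'\in\mathbb R^M$ have entries $\phi_j(x_i)$ on the first and second set respectively, and zero elsewhere. For finitely many weights $w_j$, put $B=\sum_jw_ja_j(a_j')^\top$. Its diagonal is zero, so
$$\mathbb E\operatorname{tr}\big(B^\top(A+zI)\big)=m^2\sum_jw_j\eta_j.$$
Define
$$\Gamma_{jl}=\mathbb E\,a_j^\top\Sigma_0a_l=m(m-1)\lambda_j\delta_{jl}+m\int(1+\mathrm k(x,x))\phi_j\phi_l\,d\mu.$$
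Then $0\preceq\Gamma\preceq\operatorname{diag}(m^2\lambda_j+2m)$. By independence of the two index sets and (F1),
$$\mathbb E\|\Sigma_0^{1/2}B\Sigma_0^{1/2}\|_F^2=\sum_{j,l}w_jw_l\Gamma_{jl}^2\le\sum_jw_j^2(m^2\lambda_j+2m)^2.$$
Cauchy–Schwarz with $w_j=\eta_j/(m^2\lambda_j+2m)^2$ now gives
$$\mathbb E\|A+zI\|_{\Sigma_0}^2\ge\sum_j\Big(\frac{m\eta_j}{m\lambda_j+2}\Big)^2.$$
Use $m\ge M/3$ and let the number of terms grow. ∎

### C.2 Proof of Lemma 2

Let $\mathbf e_i$ be the $i$th basis vector, and let $z_i$ be the unit vector along $\Sigma^{-1/2}\mathbf e_i$. Since $(\Sigma^{-1})_{ii}\ge1/\Sigma_{ii}\gtrsim1$,
$$\sum_iz_iz_i^\top\lesssim\Sigma^{-1}\lesssim I. \tag{12}$$
By block inversion, the inverse of $\Sigma$ with input $i$ deleted, padded with zeros, equals $\Sigma^{-1/2}(I-z_iz_i^\top)\Sigma^{-1/2}$. So $\operatorname{tr}Q$ computed without input $i$ is
$$F_i=\operatorname{tr}\prod_{l=1}^m(I-z_iz_i^\top)\tilde A_l.$$
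With two equal factors, this proves the claim about deletion.

Expanding the product writes $F_i-\operatorname{tr}Q$ as $2^m-1$ signed products of numbers $z_i^\top Q'z_i$. Each $Q'$ is a product of cyclically consecutive $\tilde A_l$ and does not depend on $i$. In each term, one $Q'$ contains $\tilde A_j$, and the other factors are bounded. For that $Q'$, (12) gives
$$\sum_i(z_i^\top Q'z_i)^2\le\sum_i|Q'z_i|^2\lesssim\|Q'\|_F^2\lesssim\|\tilde A_j\|_F^2.$$
As $F_i$ does not depend on $x_i$, the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) yields
$$\operatorname{Var}\operatorname{tr}Q\le\sum_i\mathbb E(\operatorname{tr}Q-F_i)^2\lesssim[A_j]^2.$$

Given $X$, the quadratic form has variance $O(\|Q\|_F^2)$ and mean $\operatorname{tr}(Q\tilde\Sigma^*)$. This mean is a trace of the type just treated, so the law of total variance gives the variance bound. Finally, $|\operatorname{tr}Q|$ and the conditional $L^4$ norm of the quadratic form are both $O(\|Q\|_*)$, and $\|Q\|_*\lesssim\|\tilde A_j\|_*$. ∎

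### C.3 Proof of Lemma 3

Differentiating (2) shows that $\partial^\alpha g_i$ is a bounded linear combination of variables $Y$ from Lemma 2. Their factors are $G$ or $I$. Each has a factor $G$ if $i=1$, and a factor $I$ if $i=2$. Both $\|\tilde G\|_F^2$ and $\|\tilde G\|_*$ are $O(\operatorname{tr}P)$, and the corresponding quantities for $I$ are $O(M)$. Lemmas 1(a) and 2 give the first two bounds.

For the third, write $y=f+\varepsilon$ on the batch, and let
$$g^\circ=\tfrac12\big(M/\theta_2-|\varepsilon|^2/\theta_2^2\big),\qquad Y=\partial^\alpha(g_2-g^\circ).$$
Averaging $|\varepsilon|^2$ over batches gives $M/N_k$ times the sum of all $N_k$ squared noises. Hence $\operatorname{Var}\mathbb E[\partial^\alpha g^\circ\mid\mathcal D]\lesssim M^2/N_k$. It remains to show that $\operatorname{Var}Y\lesssim s$.

Up to a constant, $\mathbb E[Y\mid X]$ is the trace of a polynomial in $\tilde G$ and $\Sigma^{-1}=(I-\theta_1\tilde G)/\theta_2$. It is therefore a constant plus a bounded combination of $\operatorname{tr}\tilde G^m$ with $m\ge1$. By Lemma 2, its variance is $O(s)$.

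Given $X$, the random part of $-2Y$ is
$$\varepsilon^\top\partial^\alpha(\Sigma^{-2}-\theta_2^{-2}I)\varepsilon+2f^\top(\partial^\alpha\Sigma^{-2})\varepsilon+f^\top(\partial^\alpha\Sigma^{-2})f.$$
On an eigenvector of $G$ with eigenvalue $\lambda$, the first matrix is $O(\lambda/(1+\lambda))$, the matrix $\partial^\alpha\Sigma^{-2}$ is $O((1+\lambda)^{-2})$, and $f$ has variance $O(\lambda)$. Thus $\operatorname{Var}(Y\mid X)\lesssim\sum\lambda/(1+\lambda)=\operatorname{tr}P$, whose mean is $O(s)$. ∎

### C.4 Proof of Lemma 4

By (6), the identity holds with $v^\top Hv=\frac12[v_1G+v_2I]^2$. Lemma 1(a) gives $H_{11}\lesssim s$, $0\le H_{12}\lesssim s$ and $H_{22}\asymp M$. Lemma 1(b) and the triangle inequality give, respectively,
$$[v_1G+v_2I]\gtrsim|v_1|\sqrt{\mathcal N'(M)}\gtrsim|v_1|\sqrt s,\qquad [v_1G+v_2I]\ge c|v_2|\sqrt M-C|v_1|\sqrt s.$$
Together these prove $H\asymp S$.

For $W=\operatorname{diag}(1,w)$, the entrywise bounds give
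$$v^\top WS_k^{-1}H_kv\ge c(v_1^2+wv_2^2)-C(1+w\rho_k)|v_1v_2|.$$
With these two constants, set $\rho_0=c^2/(4C^2)$. If all $\rho_k\le\rho_0$, take $w=1/\rho_0$. The subtracted term is then at most $2C|v_1v_2|\le\frac c2(v_1^2+wv_2^2)$.

Otherwise all $\rho_k$ equal some $\rho\in(\rho_0,\kappa]$. Take $w=1/\rho$. Then $W=S_k/s_k$, and the left side equals $v^\top H_kv/s_k\gtrsim\|v\|_W^2$. ∎

### C.5 Proof of Lemma 5

Put $w(\omega)=(1+|\omega|^2)^{-1}$. Define $\Psi_{lm}=w(m)^{\tau/2}e^{im\cdot x_l}$ and $\Omega=\operatorname{diag}(w(m))$, for $m\in\mathbb Z^d$. We first show that
$$G_t\asymp\Psi\Omega^t\Psi^*. \tag{13}$$
For $z\in\mathbb R^M$, let $\hat z(\omega)=\sum_lz_le^{-i\omega\cdot x_l}$. Take a smooth $\chi$ supported in $(-\pi,\pi)^d$ and equal to one on $[0,1]^d$. Fourier inversion and Fourier series give
$$\hat z(m)=(2\pi)^{-d}\!\int\hat\chi(m-\omega)\hat z(\omega)\,d\omega,\qquad\hat z(\omega)=(2\pi)^{-d}\sum_m\hat\chi(\omega-m)\hat z(m).$$
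The function $\hat\chi$ decays rapidly, and $w(\omega)\le2w(\omega')(1+|\omega-\omega'|^2)$. Cauchy–Schwarz therefore yields $\int|\hat z|^2w^{\tau+t}\asymp\sum_m|\hat z(m)|^2w(m)^{\tau+t}$, which is (13).

Let $Z=\Psi^*\Sigma^{-1}\Psi$. Since $\Sigma\gtrsim\Psi\Psi^*+I$, we have $0\preceq Z\lesssim I$ and $Z_{mm}\lesssim\min(1,Mw(m)^\tau)$. Order $\mathbb Z^d$ by norm, so that the $j$th point has $w(m)\asymp j^{-2/d}$. As $2\tau>d$, for $0\le p\le4$,
$$\operatorname{tr}(Z\Omega^p)\lesssim\sum_j\min(1,Mj^{-2\tau/d})j^{-2p/d}\lesssim\sigma_p+s^{1-2p/d}\lesssim\sigma_p.$$
This gives $\langle G_t,I\rangle_\Sigma\lesssim\operatorname{tr}(\Sigma^{-1}G_t)\lesssim\sigma_t$. Next, use (F2), (13) and the inequality $x^ty^{t'}+x^{t'}y^t\le x^{t+t'}+y^{t+t'}$ to get
$$\langle G_t,G_{t'}\rangle_\Sigma\lesssim\sum_{m,m'}|Z_{mm'}|^2w(m)^tw(m')^{t'}\le\operatorname{tr}(Z^2\Omega^{t+t'})\lesssim\sigma_{t+t'}.$$

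For the lower bounds, we use the classical fact that the eigenvalues of $\mathrm k_{0,1}$ on the cube satisfy $\lambda_j\asymp j^{-2\tau/d}$ (Widom, 1963). The min–max principle carries it to densities bounded above and below. Thus $M\lambda_j\gtrsim1$ for $j\le s$, and Lemma 1(b) gives $[G_0]^2\gtrsim s$.

Now take $\psi=\mathrm k_{1,1}$, and let $F_j$ be the Fourier transform of $\phi_j\,d\mu$. Then
$$\lambda_j=c_0\!\int|F_j|^2w^\tau,\qquad\eta_j=c_0\!\int|F_j|^2w^{\tau+1},\qquad\int|F_j|^2\lesssim1,$$
where the last bound is Plancherel's theorem. Hölder's inequality gives $\eta_j\gtrsim\lambda_j^{1+1/\tau}$. By Lemma 1(b), $[G_1]^2\gtrsim\sum_{j\le s}\lambda_j^{2/\tau}\asymp s'$. ∎

### C.6 Proof of Lemma 6

Comparing spectral densities shows that, for $a$ in a compact subset of $(0,\infty)$,
$$G_{t,a}\asymp G_t,\qquad G_{t+1}\preceq G_t,\qquad\partial_aG_{t,a}=-(\tau+t)G_{t+1,a}.$$
So every derivative of $\Sigma$ of bounded order that involves $\partial_1$ lies between $\pm CG_0$, and every one that involves $\partial_3$ lies between $\pm CG_1$. By (F2) and Lemma 5, a derivative $A$ involving $\partial_i$ satisfies $\|\tilde A\|_F^2\lesssim S_{ii}$, and hence $\|\tilde A\|_*\lesssim\sqrt{MS_{ii}}$. Each term of $\partial^\alpha g_i$ has such a factor, so Lemma 2 gives the moment bounds.

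Let $a=\theta_3/\theta_1$, $a^*=\theta_3^*/\theta_1^*$ and $\bar v=v_3-av_1=\theta_1^*(a-a^*)$. Since $s'\le s$,
$$sv_1^2+Mv_2^2+s'\bar v^2\asymp\|v\|_S^2.$$
Put $A=G_{0,a}$, $B=\tau G_{1,a}$ and $\bar B=\tau\int_0^1G_{1,a^*+x(a-a^*)}\,dx$. Then $\partial_1\Sigma=A+aB$ and $\partial_3\Sigma=-B$, so
$$D:=\sum_iv_i\partial_i\Sigma=v_1A+v_2I-\bar vB,\qquad\Sigma-\Sigma^*=v_1A+v_2I-\bar v\bar B.$$
Here $A\asymp G_0$, $B\asymp\bar B\asymp G_1$ and $\pm(B-\bar B)\lesssim G_2$. Lemma 5 gives $[\Sigma-\Sigma^*]\lesssim\|v\|_S$. With (6) and Cauchy–Schwarz, this proves the upper bound on the mean gradient.

It remains to bound $2v^\top\mathbb Eg=[D,\Sigma-\Sigma^*]$ from below. All $o(\cdot)$ terms below are uniform as $M\to\infty$. By Lemmas 1(a) and 5,
$$[A]^2\asymp s,\qquad[I]^2\asymp M,\qquad[B]^2\asymp[B,\bar B]\asymp s'.$$
Since $s=o(M)$ and $\sigma_1\le\sqrt{ss'}$,
$$[A,I]=o(\sqrt{sM}),\qquad[B,I]+[\bar B,I]=o(\sqrt{s'M}). \tag{14}$$

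**Case $d\le4$.** For $d=1,2,3,4$, the sum $\sigma_1$ has order $1,\log s,s^{1/3},s^{1/2}$ respectively. In each case $[A,B]+[A,\bar B]\lesssim\sigma_1=o(\sqrt{ss'})$. All cross terms in $[D,\Sigma-\Sigma^*]$ are thus negligible, and $[D,\Sigma-\Sigma^*]\ge(c-o(1))\|v\|_S^2$.

**Case $d\ge5$.** We first show that
$$[v_1A-\bar vB]^2\gtrsim sv_1^2+s'\bar v^2. \tag{15}$$
If $|v_1|\sqrt s\ge C_0|\bar v|\sqrt{s'}$ for a large constant $C_0$, this follows from the triangle inequality. Otherwise, keep only the first $\lfloor\delta M\rfloor$ inputs. By Lemma 2, this does not increase the left side. Lemma 5 at the smaller sample size gives
$$[v_1A-\bar vB]\ge|\bar v|\sqrt{s'}\,\big(c\,\delta^{(d-4)/(4\tau)}-CC_0\,\delta^{d/(4\tau)}\big).$$
A small fixed $\delta$ makes the bracket positive, which proves (15) for $M\ge2/\delta$.

By (14) and (15), $[D]\gtrsim\|v\|_S$ for large $M$. Also $[B-\bar B]^2\lesssim\sigma_4=o(s')$. Therefore
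$$[D,\Sigma-\Sigma^*]=[D]^2+\bar v\,[D,B-\bar B]\ge[D]\big([D]-o(1)\|v\|_S\big)\gtrsim\|v\|_S^2.\qquad∎$$

### C.7 Proof of Lemma 7

Projection onto a box is nonexpansive in every diagonal seminorm. Expand the square, use $\mathbb E[\zeta_r\mid\mathcal F_r]=0$, and bound $2|v_r^\top WB_r|\le\frac m2\|v_r\|_W^2+\frac2m\|B_r\|_W^2$. This gives
$$e_{r+1}\le\big(1-\tfrac32m\gamma_r+C\gamma_r^2\big)e_r+C\gamma_r\bar A_r.$$
Hence, for $r$ at least some constant $r_0\ge3$,
$$e_{r+1}\le\Big(1-\frac3{r+1}\Big)e_r+\frac{C\bar A_r}{r+1}.$$
Put $w_r=r(r-1)(r-2)$ and multiply by $w_{r+1}$ to get $w_{r+1}e_{r+1}\le w_re_r+Cr^2\bar A_r$. Summing from $r_0$ and using $e_{r_0}\le A_2$ proves the claim for $r>r_0$. For $r\le r_0$, it follows from $e_r\le A_2$. ∎
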